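\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{How Often Must SGD Reshuffle? Tight Bounds for Fixed and Rarely Changed Data Orders in Nonconvex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large learning systems visit their data or their devices in passes. Changing the order of the visits can be expensive, so the order is often drawn once and then kept. For strongly convex objectives, this does not slow down stochastic gradient descent (SGD). For smooth nonconvex sums of $N$ terms, however, the best dimension-free guarantee for a single shuffle is that of the worst order, which is a factor $\sqrt N$ behind reshuffling in every epoch. It has been open whether this gap is real. We show that it is. We construct one objective in dimension $O(N)$ on which every fixed order is as slow as the worst-case bound allows, under every choice of per-epoch step sizes up to $1/L$. The objective records the order in the iterate and then rearranges its component gradients against that order. We then determine the effect of any number $M$ of shuffles. For smoothness $L$, initial gap $\Delta$, gradient variance $\sigma^2$, small $\eps$, and step sizes that do not increase between shuffles, the optimal number of epochs for finding an $\eps$-stationary point is
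\[
\Theta\left(\frac{L\Delta}{\eps^3}\,\min\left\{\sigma,\ \max\left\{\frac{\sigma}{\sqrt N},\ \frac{L\Delta}{M\eps}\right\}\right\}\right).
\]
Periodic uniform reshuffling attains this bound. The lower bound holds even if the orders and step sizes are chosen with full knowledge of the objective.
\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background}
Many learning tasks take the form
\begin{equation}\label{eq:p}
\min_{\theta\in\R^d}\ F(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),
\end{equation}
where $f_i$ is the loss on one sample, one shard or one device. Stochastic gradient descent (SGD) is normally run in epochs, each of which uses every component once. Random reshuffling (RR) draws a new order for each epoch. Shuffle-once (SO) draws one random order and keeps it. The incremental gradient (IG) method keeps an arbitrary order.

Keeping the order has practical advantages. Data can be read sequentially from storage \cite{bengio}, and in cyclic or sequential federated learning the order may be tied to a route or to a participation schedule \cite{cho,lilyu}. It is therefore useful to know how much is lost by shuffling once, or only a few times.

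For nonconvex losses, the known guarantees leave this undecided. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the variance of the component gradients. To reach $\norm{\nabla F}\le\eps$ for small $\eps$, the following numbers of epochs suffice \cite{mkr,nguyen}:
\begin{equation}\label{eq:known}
O\left(\frac{L\Delta\sigma}{\eps^3}\right)\ \text{for arbitrary orders},\qquad
O\left(\frac{L\Delta\sigma}{\sqrt N\eps^3}\right)\ \text{for RR}.
\end{equation}
The proof of the second bound needs the order to be independent of the point at which the epoch starts. For SO, this fails from the second epoch onward. The question is whether only the proof fails, or whether SO really is slower.

\subsection{Related Work}
The strongly convex case is well understood. After $K$ epochs, both RR and SO have error $\tilde O(1/(NK^2))$ \cite{mkr}, and this is tight for constant step sizes \cite{safran,rajput20,cha}. Mishchenko, Khaled and Richt\'arik \cite{mkr} take this as support for the practice of shuffling once or a few times. Reference \cite{ahn} treats RR under the Polyak--{\L}ojasiewicz condition, and \cite{liu26} shows that RR dominates with-replacement SGD on smooth convex problems. For well-conditioned quadratics, \cite{ysj} asks whether SO can even be better than RR. We do not address that question.

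For nonconvex objectives, the bounds in \eqref{eq:known} are from \cite{mkr,nguyen}, and their analogues with momentum are in \cite{qiu}. Koloskova et al.\ \cite{koloskova} study the lower-order term for IG and SO. The closest upper bound is due to Lu, Meng and De Sa \cite{lu22}. They handle SO by a union bound over a bounded region that contains the iterates, and lose a factor of about $\sqrt d$ relative to RR. This gives no gain over arbitrary orders when $d\ge N$. Measuring an order by the partial sums of its centered gradients, as we do, goes back to \cite{lu22,mohtashami,grab}. Lower bounds for optimally chosen permutations are given in \cite{rajput22,cha}, for constant step sizes under strong convexity or the Polyak--{\L}ojasiewicz condition. Lower bounds for stationary points with exact gradients or independent noise are in \cite{carmon,drori}. We know of no published lower bound that separates SO from RR on smooth nonconvex sums.

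Our construction uses an idea from the study of generalization in nonsmooth stochastic convex optimization. Feldman \cite{feldman} builds hard instances from exponentially many nearly orthogonal directions. The instances in \cite{amir,koren,schliserman} make the iterate retain information about the sample and move toward a point that is bad for it. Here the retained information is the order. The additional difficulties are that the functions must be smooth, that the step sizes are unknown, and that the order must be learned again after each shuffle.

\subsection{Contributions}
We consider SGD with a budget of $M$ shuffles. This includes SO and IG ($M=1$) as well as RR ($M$ unlimited). Our contributions are the following.
\begin{itemize}
\item We close the gap for SO. For $\sigma^2\le L\Delta$ and small $\eps$, one instance in dimension $O(N)$ forces $\Omega(L\Delta\sigma/\eps^3)$ epochs for every fixed order and every sequence of per-epoch step sizes up to $1/L$. As a consequence, SO can be polynomially slower than with-replacement SGD.
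\item We show that the RR guarantee survives when the order is redrawn only once in every $\Theta(\sigma^2/(N\eps^2))$ epochs.
\item We prove matching bounds for every $M$, with no logarithmic gap, for step sizes that do not increase between shuffles. Up to order $L\Delta/(\sigma\eps)$ shuffles give no worst-case gain. Order $\sqrt N L\Delta/(\sigma\eps)$ shuffles are necessary and sufficient for the RR rate, and no sequence of orders improves on that rate.
\end{itemize}

Section~\ref{sec:upper} states the problem and analyzes periodic reshuffling. Section~\ref{sec:lower} constructs the hard instances and derives the optimal trade-off. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

We write $\norm{\cdot}$ for the Euclidean norm, $[N]=\{1,\dots,N\}$ and $n=\lfloor N/2\rfloor$. The letters $c$ and $C$, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are positive and absolute. We put
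\[
\Lambda=L\Delta/\eps^2,\qquad \lambda=\ln(N\Lambda),
\]
and assume $\Lambda\ge1$. For $A\subseteq[N]$, let $v_A=\mathbf 1_A-\frac{|A|}{N}\mathbf 1\in\R^N$ be the centered indicator of $A$. Its coordinates sum to zero, $v_A=\sum_{i\in A}v_{\{i\}}$, and $\norm{v_A}^2=|A|(N-|A|)/N$.

\section{Problem Formulation and Periodic Reshuffling}\label{sec:upper}
This section defines the methods under study and gives the upper bounds.

\subsection{The Learning Problem with a Budget of Shuffles}
A \emph{run} of SGD on \eqref{eq:p} is specified by a permutation $p_k$ of $[N]$ and a step size $\gamma_k>0$ for each epoch $k=0,1,\dots$. It starts at $\theta_0=0$, and step $t$ is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\gamma_k\nabla f_{i_t}(\theta_t),\qquad k=\lfloor t/N\rfloor,\quad i_t=p_k(t-kN+1).
\end{equation}
Whenever $t$ and $k$ appear together, $k$ is the epoch of step $t$. The cost of a run is
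\[
K_\eps=\min\{K:\ \norm{\nabla F(\theta_t)}\le\eps\text{ for some }t\le NK\},
\]
with $K_\eps=\infty$ if there is no such iterate.

A run is an \emph{$M$-phase run} if its epochs can be divided into at most $M$ consecutive blocks, called phases, each of which uses a single permutation. It is \emph{monotone} if, in addition, $\gamma_k$ is nonincreasing within each phase. Thus a monotone run may restart its schedule whenever it reshuffles. Algorithm~\ref{alg:pr} produces a monotone run with $\lceil K/B\rceil$ phases. It is RR when $B=1$ and SO when $B=K$.

\begin{algorithm}[t]
\caption{SGD with periodic reshuffling}\label{alg:pr}
\begin{algorithmic}[1]
\STATE \textbf{initialize}: $\theta_0=0$, step size $\gamma$, period $B$, number of epochs $K$;
\FOR{$k=0,1,\dots,K-1$}
\STATE if $B$ divides $k$, \textbf{draw} $p_k$ uniformly and independently of the past; otherwise set $p_k=p_{k-1}$;
\STATE \textbf{update} $\theta_{kN+1},\dots,\theta_{(k+1)N}$ by \eqref{eq:sgd} with $\gamma_k=\gamma$;
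\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
An \emph{instance} is a family $f_1,\dots,f_N$, in any dimension, that satisfies the following standard assumptions.

\begin{assumption}[Smoothness]
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded gap]
$F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Bounded variance]
The fields $\xi_i=\nabla f_i-\nabla F$ satisfy $\frac1N\sum_i\norm{\xi_i(\theta)}^2\le\sigma^2$ for all $\theta$.
\end{assumption}

The quality of an order $p$ at a point $\theta$ is measured by the discrepancy
\[
D_p(\theta)=\Bigg(\frac1N\sum_{j=0}^{N-1}\Big\lVert\frac1N\sum_{l=1}^{j}\xi_{p(l)}(\theta)\Big\rVert^2\Bigg)^{1/2}.
\]
By the triangle inequality, $D_p\le\sigma$ and $D_p$ is $2L$-Lipschitz. For fixed $\theta$ and uniform $p$, the variance formula for sampling without replacement gives $\E\norm{\sum_{l\le j}\xi_{p(l)}(\theta)}^2\le j\sigma^2$. Hence
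\begin{equation}\label{eq:fresh}
\E\,D_p(\theta)^2\le\sigma^2/N.
\end{equation}
The next lemma is the usual descent estimate for an epoch \cite{mkr,nguyen}, with the movement of the iterate kept on the left side.

\begin{lemma}\label{lem:descent}
Consider a run with constant step size $\gamma$ and $h=NL\gamma\le1/4$. Let $z_k=\theta_{kN}$ and $g_k=(z_k-z_{k+1})/(N\gamma)$. Then
\begin{equation}\label{eq:descent}
\sum_{k<K}\big(\norm{\nabla F(z_k)}^2+\norm{g_k}^2\big)\le\frac{4L\Delta}{h}+16h^2\sum_{k<K}D_{p_k}(z_k)^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:descent}.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let $h=NL\gamma\le1/4$. For every $B$, Algorithm~\ref{alg:pr} satisfies
\begin{equation}\label{eq:up1}
\frac1K\sum_{k<K}\norm{\nabla F(z_k)}^2\le\frac{4L\Delta}{hK}+16h^2\sigma^2.
\end{equation}
If $16h^2B\le1$, it also satisfies
\begin{equation}\label{eq:up2}
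\frac1K\sum_{k<K}\E\norm{\nabla F(z_k)}^2\le\frac{4L\Delta}{hK}+\frac{32h^2\sigma^2}{N}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Bound \eqref{eq:up1}, which is known, follows from \eqref{eq:descent} and $D_p\le\sigma$. For \eqref{eq:up2}, take a phase $\mathcal P$ with first epoch $k_0$ and permutation $p$. For $k\in\mathcal P$, the Lipschitz property and the Cauchy--Schwarz inequality give
\[
D_p(z_k)^2\le2D_p(z_{k_0})^2+8L^2\norm{z_k-z_{k_0}}^2\le2D_p(z_{k_0})^2+8h^2B\sum_{l\in\mathcal P}\norm{g_l}^2.
\]
Since $p$ is independent of $z_{k_0}$, we may apply \eqref{eq:fresh} to the first term. Summing over all epochs,
\[
\sum_{k<K}\E\,D_{p_k}(z_k)^2\le\frac{2K\sigma^2}{N}+8h^2B^2\sum_{k<K}\E\norm{g_k}^2.
\]
Insert this in \eqref{eq:descent}. As $128h^4B^2\le1/2$, the last sum is absorbed by the left side.
\end{IEEEproof}

Define the effective noise level of $M$ shuffles as
\begin{equation}\label{eq:sigmaM}
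\sigma_M=\min\left\{\sigma,\ \max\left\{\frac{\sigma}{\sqrt N},\ \frac{L\Delta}{M\eps}\right\}\right\}.
\end{equation}

\begin{corollary}\label{cor:upper}
For every $M\ge1$ there are $\gamma\le1/(4NL)$, $B$ and $K=O(\Lambda(1+\sigma_M/\eps))$ such that Algorithm~\ref{alg:pr} has at most $M$ phases and $\frac1K\sum_{k<K}\E\norm{\nabla F(z_k)}^2\le\eps^2$.
\end{corollary}
\begin{IEEEproof}
Take $K=\lceil8\Lambda/h\rceil\le9\Lambda/h$, so that $4L\Delta/(hK)\le\eps^2/2$. Use whichever of the following two choices has the larger $h$. The first is $h=\min\{1/4,\eps/(6\sigma)\}$ and $B=K$, with \eqref{eq:up1}. The second is
\[
h=\min\left\{\frac14,\ \frac{\sqrt N\eps}{8\sigma},\ \frac{M}{288\Lambda}\right\},\qquad B=\left\lfloor\frac1{16h^2}\right\rfloor\ge\frac1{32h^2},
\]
with \eqref{eq:up2}. In the second case $K/B\le288\Lambda h\le M$.
\end{IEEEproof}

\begin{remark}
The term $L\Delta/(M\eps)$ has a simple meaning. A descent of height $\Delta$ at slope $\eps$ has length $\Delta/\eps$, so a typical phase covers the distance $\Delta/(M\eps)$. Over that distance, each component gradient can change by $L\Delta/(M\eps)$. The next section shows that this whole change can be directed against the current order.
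\end{remark}

\section{Lower Bounds with a Budget of Shuffles}\label{sec:lower}
Subsection~\ref{sub:valley} builds a narrow valley in which oscillation prevents progress. Subsection~\ref{sub:learn} adds a mechanism that learns the order and makes the oscillation large. Subsection~\ref{sub:main} derives the lower bounds. Throughout, $N\ge8$.

Fix a smooth nondecreasing function $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $\psi'\le2$. Let $\delta=1/(8+6\sup|\psi''|)$, and let $L_0\ge100$ be a sufficiently large absolute constant. We work in normalized units. A \emph{normalized instance} satisfies
\begin{equation}\label{eq:normalized}
\nabla f_i\text{ is $L_0$-Lipschitz},\qquad F(0)-\inf F\le\Lambda/L_0,\qquad\norm{\nabla f_i-\nabla F}\le\sigma/\eps.
\end{equation}
With $\alpha=L_0\eps/L$, the functions $\eps\alpha f_i(\theta/\alpha)$ then satisfy Assumptions 1--3. Under this change of units, the target $\eps$ becomes $1$, and a step size $\gamma\le1/L$ becomes $\gamma L/L_0\le1/100$. The lemmas below use normalized units and the theorems use the original ones.

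\subsection{A Narrow Valley}\label{sub:valley}
For $X>0$, a scalar $x$ and a vector $u$ of any dimension, let
\begin{equation}\label{eq:valley}
V_X(x,u)=-2\int_0^x\big(1-\psi(s-X)\big)\,ds+8\psi(\norm u)\sin x+30\sqrt{1+\norm u^2}.
\end{equation}
Its Hessian is bounded in operator norm by an absolute constant. Moreover,
\begin{equation}\label{eq:Vprops}
V_X(0,0)-\inf V_X\le2X+12,\qquad|\partial_xV_X|\le10,\qquad\norm{\nabla_uV_X}\le46.
\end{equation}
For $x\le X$ we have
\begin{equation}\label{eq:Vgrad}
\partial_xV_X=-2+8\psi(\norm u)\cos x,\qquad\norm{\nabla V_X}\ge2.
\end{equation}
Indeed, $\partial_xV_X=-2$ if $\norm u\le1$, and $\norm{\nabla_uV_X}\ge30/\sqrt2-16>2$ otherwise.

So the floor of the valley slopes steadily down in $x$, while its walls have ripples that push $x$ back. A run that sweeps across the valley spends few steps near the floor and is held by the ripples. To state this, call the first $n$ steps and the last $N-n$ steps of an epoch its two \emph{halves}.

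\begin{lemma}\label{lem:valley}
Let $\zeta\ge1000$, $\ell\ge40$ and $\gamma_k\le1/100$. Suppose that an interval of steps $I=[t_a,t_b)$ has the following properties:
\begin{itemize}
\item[(i)] $x_t\le X$ and $x_{t+1}=x_t-\gamma_k\partial_xV_X(x_t,u_t)$ for all $t\in I$;
\item[(ii)] $x_{t_b}-x_{t_a}\ge\ell$;
\item[(iii)] each half of each epoch $k$ has at most $1+16/(\gamma_k\zeta)$ steps $t\in I$ with $\norm{u_t}<2$.
\end{itemize}
Then $I$ contains at least $\ell\zeta/1024$ whole epochs with $N\gamma_k<128/\zeta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:valley}.
\end{IEEEproof}

Lemma~\ref{lem:valley} already limits every sequence of orders. We let the noise vectors form a regular simplex, which is the classical hard example in the Euclidean Steinitz problem \cite{barany}.

\begin{theorem}\label{thm:any}
Let $N\ge8$, $\Lambda\ge C$ and $\sigma\ge C\sqrt N\eps$. There is an instance in dimension $N+1$ on which every run with $\gamma_k\le1/L$ satisfies
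\[
K_\eps\ge c\,\frac{L\Delta\sigma}{\sqrt N\eps^3}.
\]
\end{theorem}
\begin{IEEEproof}
Put $X=\Lambda/(3L_0)\ge40$ and $\zeta=\sigma/(\sqrt N\eps)\ge1000$. For $u\in\R^N$, let
\[
f_i(x,u)=V_X(x,u)+\zeta\sqrt N\langle v_{\{i\}},u\rangle.
\]
Then $F=V_X$ and \eqref{eq:normalized} holds. Suppose that steps $s<t$ lie in one half of epoch $k$, and that $\norm{u_s},\norm{u_t}<2$. The set $A=\{i_s,\dots,i_{t-1}\}$ has $m=t-s\le N/2$ elements, so $\norm{v_A}\ge\sqrt{m/2}\ge m/\sqrt N$. By \eqref{eq:Vprops},
\[
4>\norm{u_t-u_s}\ge\gamma_k(\zeta-46)m\ge\gamma_k\zeta m/4.
\]
This gives property (iii). By \eqref{eq:Vgrad}, the run must reach $x>X$ before it has $\norm{\nabla F}\le1$. Applying Lemma~\ref{lem:valley} from time $0$ to the first such time yields $K_\eps\ge X\zeta/1024$.
\end{IEEEproof}

\subsection{An Objective That Learns the Order}\label{sub:learn}
Suppose that we knew the set $A$ of the components in the first half of the order. We could then take $u$ scalar, and let the components in $A$ push it one way and all others push it the other way. This would give property (iii) with noise of size $\zeta$ instead of $\zeta\sqrt N$. However, the instance is fixed before the order is chosen. We therefore let the run itself determine $A$.

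The variable is $\theta=(x,u,r,w_1,\dots,w_S)$, with $x,u\in\R$, $r\in\R^N$ and $w_j\in\R^{12N}$. The \emph{register} $r$ shows which components have been used in the current epoch. The valley is cut into $S$ segments, and the \emph{memory} $w_j$ stores $A$ while the run crosses segment $j$.

The parameters are a horizon $K_0\ge1$, a step size cap $\Gamma\le1/100$, and a pair $(\zeta_j,R_j)$ for each segment. With $\tau=1/(9NK_0)$, we require
\begin{equation}\label{eq:params}
1000\le\zeta_j\le R_j,\qquad R_j\ge\max\{N\Gamma,\ 1+8\ln(1/\tau)\}.
\end{equation}
Segment $j$ is $[X_{j-1},X_j]$, where $X_0=0$ and $X_j=X_{j-1}+200R_j$. We set $X=X_S$.

Let $\mathcal A$ be the family of $n$-element subsets of $[N]$. Choose unit vectors $e_A\in\R^{12N}$, $A\in\mathcal A$, with pairwise inner products at most $1/2$. Such vectors exist: for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability by $4^Ne^{-12N/8}<1$. Define
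\begin{align*}
\chi_j(x)&=\psi\Big(\frac{x-X_{j-1}}{R_j}\Big)\,\psi\Big(\frac{X_j-x}{R_j}\Big),&
\rho_A(r)&=\prod_{i\in A}\psi\Big(\frac{r_i}{\tau}\Big)\prod_{i\notin A}\psi\Big(-\frac{r_i}{\tau}\Big),\\
\phi_A(w)&=\psi(\norm w)\,\psi\Big(20\frac{\langle w,e_A\rangle}{\norm w}-17\Big),&
a_j(y)&=\min\{y,\ 1,\ \max(2R_j+1-y,0)\},
\end{align*}
with $\phi_A(0)=0$. The instance is
\begin{align}
F(\theta)&=V_X(x,u)-\sum_{j=1}^S\int_0^{\norm{w_j}}a_j(y)\,dy-\tau^3\sum_{j=1}^S\sum_{A\in\mathcal A}\chi_j(x)\rho_A(r)\tanh\langle e_A,w_j\rangle,\label{eq:F}\\
f_i(\theta)&=F(\theta)-\langle v_{\{i\}},r\rangle+\sum_{j=1}^S\sum_{A\in\mathcal A}(v_A)_i\,\zeta_j^2\tanh\Big(\frac u{\zeta_j}\Big)\chi_j(x)\,\phi_A\Big(\frac{w_j}{R_j}\Big).\label{eq:fi}
\end{align}
In the middle of an epoch, the signs of $r$ reveal $A$, and the last term of \eqref{eq:F} moves $w_j$ slightly in the direction $e_A$. The second term of \eqref{eq:F} amplifies this displacement. Once $\norm{w_j}\ge2R_j$, the last term of \eqref{eq:fi} pushes $u$ in opposite directions in the two halves of each epoch.

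\begin{lemma}\label{lem:regular}
The average of the functions \eqref{eq:fi} is $F$. Each $\nabla f_i$ is $L_0$-Lipschitz, $\norm{\nabla f_i-\nabla F}\le L_0\max_j\zeta_j$, and $F(0)-\inf F\le3X$. Moreover, $\norm{\nabla F(\theta)}>1$ whenever $x\le X$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:regular}.
\end{IEEEproof}

Let $T_j$ be the first time at which $x_t\ge X_j$. We call $[T_{j-1},T_j)$ the \emph{passage} of segment $j$. Different passages are disjoint.

\begin{lemma}\label{lem:segment}
Consider a run on \eqref{eq:fi} with $\gamma_k\le\Gamma$ and $T_j\le NK_0$. Suppose that the passage of segment $j$ lies within one phase, and that every epoch $k$ meeting it satisfies
\begin{equation}\label{eq:cond}
\zeta_j^2\min\{1,N\gamma_k\}\le\delta R_j.
\end{equation}
Then the passage contains at least $R_j\zeta_j/13$ whole epochs with $N\gamma_k<128/\zeta_j$.
\end{lemma}
\begin{IEEEproof}
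See Appendix~\ref{app:segment}.
\end{IEEEproof}

\begin{remark}
Since Hessians are symmetric, the term through which $w_j$ acts on $u$ also makes $u$ act on $w_j$. Condition \eqref{eq:cond} ensures that this reaction cannot stop the memory from growing.
\end{remark}

\subsection{Lower Bounds and the Optimal Number of Shuffles}\label{sub:main}
With $2M$ segments, more than half of the passages of an $M$-phase run lie within one phase. This gives part (a) below. For part (b), we replace each segment by a sequence of segments in which $\zeta_j$ doubles. Each of them forces the step size low enough for \eqref{eq:cond} to hold in the next.

\begin{theorem}\label{thm:main}
Let $N\ge8$, $M\ge1$, $\sigma\ge C\eps$ and $0<\bar\gamma\le1/L$.
\begin{itemize}
\item[(a)] If $\Lambda/M\ge C(NL\bar\gamma+\lambda)$, there is an instance in dimension at most $26NM$ on which every $M$-phase run with $\gamma_k\le\bar\gamma$ satisfies
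\[
K_\eps\ge c\,\frac{L\Delta}{\eps^3}\min\left\{\sigma,\ \sqrt{\frac{L\Delta}{M}}\right\}.
\]
\item[(b)] If $\Lambda/M\ge C\lambda(NL\bar\gamma+\lambda)$, there is an instance in dimension $O(NM\lambda)$ on which every monotone $M$-phase run with $\gamma_k\le\bar\gamma$ satisfies
\[
K_\eps\ge c\,\frac{L\Delta}{\eps^3}\min\left\{\sigma,\ \frac{L\Delta}{M\eps}\right\}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

In Theorems~\ref{thm:any} and \ref{thm:main}, the instance does not depend on the run. The bounds therefore hold with probability one when the orders, the shuffling times and the step sizes are random or adaptive. By \eqref{eq:normalized}, the instances also satisfy the stronger noise bound $\norm{\xi_i}\le\sigma$ for every $i$.

\begin{remark}\label{rem:so}
For $M=1$ and $\sigma^2\le L\Delta$, Theorem~\ref{thm:main}(a) matches the first bound in \eqref{eq:known}. Thus SO, and even the best fixed order, has the same worst-case rate as IG. In particular, the dependence on the dimension in \cite{lu22} cannot be removed. For a concrete case, take $L=\Delta=\sigma=\bar\gamma=1$ and $\eps=c/\sqrt N$ with $c$ small. Then SO needs $\Omega(N^{5/2})$ gradient evaluations. RR needs $O(N^2)$, and so does with-replacement SGD, whose cost is $O(L\Delta/\eps^2+L\Delta\sigma^2/\eps^4)$ evaluations \cite{ghadimi}.
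\end{remark}

Let $K^\star_M$ be the supremum, over all instances, of the smallest $K_\eps$ among monotone $M$-phase runs with $\gamma_k\le\bar\gamma$.

\begin{corollary}\label{cor:tight}
Let $N\ge8$, $1/(NL)\le\bar\gamma\le1/L$, $\Lambda\ge C$ and
\begin{equation}\label{eq:regime}
\frac{\sigma}{\sqrt N\eps}\ge C\lambda(NL\bar\gamma+\lambda).
\end{equation}
Then $K^\star_M=\Theta(L\Delta\sigma_M/\eps^3)$ for every $M\ge1$, with $\sigma_M$ given by \eqref{eq:sigmaM}.
\end{corollary}
\begin{IEEEproof}
We have $\sigma_M\ge\eps$, and some realization of Algorithm~\ref{alg:pr} does at least as well as the expectation in Corollary~\ref{cor:upper}. This gives the upper bound. If $L\Delta/(M\eps)\le\sigma/\sqrt N$, the lower bound is Theorem~\ref{thm:any}. Otherwise $\Lambda/M>\sigma/(\sqrt N\eps)$, so Theorem~\ref{thm:main}(b) applies by \eqref{eq:regime}.
\end{IEEEproof}

\begin{remark}
For fixed $N$, $L$, $\Delta$ and $\sigma>0$, the conditions on $\eps$ hold once it is small enough. With the customary cap $\bar\gamma=1/(NL)$, condition \eqref{eq:regime} amounts to $\eps\le c\sigma/(\sqrt N\lambda^2)$. Up to the logarithms, this is the whole range in which the $\eps^{-3}$ term dominates the RR bound. Table~\ref{tab} lists the three regimes.
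\end{remark}

\begin{table}[t]
\centering
\caption{Optimal number of epochs under the conditions of Corollary~\ref{cor:tight}}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Number of shuffles & $K^\star_M$\\
\hline
$M\le L\Delta/(\sigma\eps)$ & $\Theta(L\Delta\sigma/\eps^3)$\\
$L\Delta/(\sigma\eps)\le M\le\sqrt NL\Delta/(\sigma\eps)$ & $\Theta(L^2\Delta^2/(M\eps^4))$\\
$M\ge\sqrt NL\Delta/(\sigma\eps)$ & $\Theta(L\Delta\sigma/(\sqrt N\eps^3))$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}
On smooth nonconvex finite sums, shuffling once is no better in the worst case than using an arbitrary order. For step sizes that do not increase between shuffles, we determined the number of epochs needed with any budget of shuffles, and periodic uniform reshuffling is optimal for every budget.

The lower bounds concern the recursion \eqref{eq:sgd} with one step size per epoch. They do not restrict methods that use momentum, injected noise or variance reduction. For schedules that rise and fall freely within a phase, our bounds match when $M\le L\Delta/\sigma^2$ or $M\ge\sqrt NL\Delta/(\sigma\eps)$. We do not know whether such schedules help between these values.

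\appendices
\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
Fix $k$. Write $\eta=N\gamma$, $G=\norm{\nabla F(z_k)}$, $D=D_{p_k}(z_k)$ and $W^2=\frac1N\sum_{j=0}^{N-1}\norm{\theta_{kN+j}-z_k}^2$. Comparing each gradient in the epoch with its value at $z_k$ gives, for $0\le j<N$,
\[
\norm{\theta_{kN+j}-z_k}\le\eta G+\eta\Big\lVert\frac1N\sum_{l\le j}\xi_{p_k(l)}(z_k)\Big\rVert+hW.
\]
By Minkowski's inequality, $W\le\eta(G+D)+hW$, so $W\le2\eta(G+D)$. The same comparison gives $\norm{g_k-\nabla F(z_k)}\le LW$. Since $h\le1/4$,
\[
\norm{g_k-\nabla F(z_k)}^2\le8h^2(G^2+D^2)\le G^2/2+8h^2D^2.
\]
By the smoothness of $F$,
\begin{align*}
F(z_{k+1})&\le F(z_k)-\frac\eta2G^2-\frac\eta2(1-h)\norm{g_k}^2+\frac\eta2\norm{g_k-\nabla F(z_k)}^2\\
&\le F(z_k)-\frac\eta4\big(G^2+\norm{g_k}^2\big)+4\eta h^2D^2.
\end{align*}
Summing over $k$ and multiplying by $4/\eta=4L/h$ proves \eqref{eq:descent}.

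\section{Proof of Lemma \ref{lem:valley}}\label{app:valley}
Call $[q-1,q+1]$ a \emph{gate} if $q\in2\pi\mathbb Z$. The open interval $(x_{t_a},x_{t_b})$ contains at least $(\ell-2)/(2\pi)-1\ge\ell/8$ gates. Fix one of them. Let $t''$ be the first time after $t_a$ with $x_{t''}>q+1$, and let $t'-1$ be the last time before $t''$ with $x_{t'-1}<q-1$. Then $[t',t'')\subseteq I$, and $x_t$ lies in the gate for all $t\in[t',t'')$. A step moves $x$ by at most $0.1$, so $x_{t''}-x_{t'}\ge1.9$.

In a gate we have $\cos x\ge1/2$. By \eqref{eq:Vgrad}, every step there satisfies $x_{t+1}-x_t\le2\gamma_k$, and a step with $\norm{u_t}\ge2$ satisfies $x_{t+1}-x_t\le-2\gamma_k$. By (iii), the number $m_k$ of steps of epoch $k$ in $[t',t'')$ with $\norm{u_t}<2$ is at most $2+32/(\gamma_k\zeta)$.

At most two epochs meet $[t',t'')$ without being contained in it. Each contributes at most $2\gamma_km_k\le4\gamma_k+64/\zeta<0.2$ to $x_{t''}-x_{t'}$. Hence the whole epochs contribute more than $1$. Since $N\ge8$, a whole epoch contributes at most
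\[
2\gamma_km_k-2\gamma_k(N-m_k)\le\frac{128}{\zeta}+(8-2N)\gamma_k\le\frac{128}{\zeta}-N\gamma_k.
\]
So at least $\zeta/128$ whole epochs in $[t',t'')$ have $N\gamma_k<128/\zeta$. The intervals $[t',t'')$ of different gates are disjoint, because the gates are. Summing over the gates proves the lemma.

\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}
The average of \eqref{eq:fi} is $F$, because $\sum_iv_{\{i\}}=0$ and $\sum_i(v_A)_i=0$.

The closed supports of the $\chi_j$ are pairwise disjoint, and so are those of the $\rho_A$. The support of $\phi_A$ consists of vectors of norm at least $1$ that make an angle of at most $\arccos0.9<30^\circ$ with $e_A$. The $e_A$ are at least $60^\circ$ apart, so these supports are also disjoint. Therefore, near any point, each double sum in \eqref{eq:F} and \eqref{eq:fi} has at most one nonzero term, and it suffices to bound single terms. All Hessians below are measured in operator norm.

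The gradient of $\rho_A$ has norm $O(\sqrt N/\tau)$, and its Hessian has norm $O(N/\tau^2)$. After multiplication by $\tau^3$, a term of the double sum in \eqref{eq:F} thus has a Hessian of norm $O(N\tau)=O(1)$.

On $\{\norm w\ge1\}$, the first two derivatives of $\norm w$ and of $\langle w,e_A\rangle/\norm w$ are bounded by absolute constants. Hence so are those of $\phi_A$. It follows that a term of the double sum in \eqref{eq:fi} has a gradient of norm $O(\zeta_j+\zeta_j^2/R_j)$ and a Hessian of norm $O(1+\zeta_j/R_j+\zeta_j^2/R_j^2)$. By \eqref{eq:params}, these are $O(\zeta_j)$ and $O(1)$.

The function $a_j$ is $1$-Lipschitz and $0\le a_j(y)\le y$, so the map $w\mapsto a_j(\norm w)w/\norm w$ is $1$-Lipschitz. For different $j$, these maps act on different blocks of coordinates. Together with $\norm{v_{\{i\}}}\le1$ and the Hessian bound for $V_X$, this proves both bounds that involve $L_0$.

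By \eqref{eq:Vprops}, the gap is at most $2X+12+\sum_j(2R_j+1)+\tau^3\le3X$. Finally, $\partial_uF=\partial_uV_X$ and $|\partial_xF-\partial_xV_X|\le2\tau^3<1$. So \eqref{eq:Vgrad} gives $\norm{\nabla F}>1$ for $x\le X$.

\section{Proof of Lemma \ref{lem:segment}}\label{app:segment}
We drop the index $j$ from $\zeta_j$, $R_j$, $a_j$, $\chi_j$ and $w_j$, so that a subscript on $w$ now denotes time. Let $A$ be the set of the first $n$ indices in the permutation of the phase. Let $P_t$ be the set of indices used in the current epoch before step $t$. The \emph{duration} of an interval of steps is the sum of its step sizes. By \eqref{eq:params}, an epoch has duration at most $R$.

\emph{Step 1: the register identifies $A$.} The linear term in \eqref{eq:fi} adds $\gamma_kv_{\{i_t\}}$ to $r$, and these increments cancel over each epoch. The only other term that depends on $r$ is the last term of \eqref{eq:F}. It changes each coordinate by at most $\gamma_k\tau^3\cdot2/\tau\le\tau^2$ per step. There are at most $NK_0=1/(9\tau)$ steps, so
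\[
\norm{r_t-\gamma_kv_{P_t}}_\infty\le\tau\qquad\text{for all }t\le NK_0.
\]
If $\rho_{A'}(r_t)\ne0$, then $v_{P_t}$ is positive on $A'$ and negative off $A'$, which means that $P_t=A'$. During the passage, this forces $A'=A$. Conversely, every coordinate of $v_A$ has absolute value at least $1/3$. Hence $\rho_A(r_t)=1$ whenever $P_t=A$ and $\gamma_k\ge9\tau$.

\emph{Step 2: the memory stays on one ray.} Before time $T_{j-1}$ we have $\chi(x_t)=0$, so $w_{T_{j-1}}=0$. We claim that $w_t=y_te_A$ with $y_t\ge0$ throughout the passage. Near a point of this ray, $\phi_A(w/R)=\psi(\norm w/R)$ and all other $\phi_{A'}(w/R)$ vanish. By Step 1, the update of $w$ is therefore parallel to $e_A$, and
\begin{equation}\label{eq:y}
y_{t+1}=y_t+\gamma_k\Big[a(y_t)+\tau^3\chi(x_t)\rho_A(r_t)\sech^2y_t-(v_A)_{i_t}\chi(x_t)\,b(u_t,y_t)\Big],
\end{equation}
where
\[
b(u,y)=\frac{\zeta^2}{R}\tanh\Big(\frac u\zeta\Big)\psi'\Big(\frac yR\Big).
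\]
The first two terms in the bracket are nonnegative. The function $b$ vanishes unless $R<y<2R$, and \eqref{eq:cond} gives $\gamma_k|b|\le2\gamma_k\zeta^2/R\le2\delta<1$. So $y$ can decrease only from a value in $(R,2R)$, and then by less than $1$. This proves the claim by induction. It also shows that $y$ does not decrease while $y\le1$, and that each of the conditions $y\ge1$ and $y\ge2R$ persists once it holds.

\emph{Step 3: the motion of $x$.} Outside the supports of the derivatives $\chi_l'$, we have $\partial_xf_i=\partial_xV_X$, so a step moves $x$ by at most $0.1$. Inside the support of $\chi_l'$, a step moves $x$ by at most $(11+2\zeta_l^2/R_l)/100\le R_l/2$. Every point of this support lies in segment $l$, at distance between $R_l$ and $2R_l$ from its nearer end. So such a step stays inside segment $l$, within distance $2.5R_l$ of that end.

Let $t_1$, $t_2$ and $t_3$ be the first times at which $x_t-X_{j-1}$ is at least $3R$, $110R$ and $190R$, respectively. By the preceding paragraph, $x_{t_1}-X_{j-1}\le3R+0.1$. The interval $[X_{j-1}+2R,X_{j-1}+3R]$ contains a subinterval of length $\pi$ on which $\cos x\le0$. By \eqref{eq:Vgrad}, every step from that subinterval moves $x$ to the right, and a step of length $0.1$ cannot jump over it. Hence
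\[
2R\le x_t-X_{j-1}\le190R+0.1\qquad\text{for }t_1\le t\le t_3.
\]
In particular, $[t_1,t_3]$ lies in the passage. Throughout this interval $\chi(x_t)=1$, and $x$ obeys property (i) of Lemma~\ref{lem:valley}. Since $|\partial_xV_X|\le10$, the duration of $[t_1,t_2)$ is at least $(107R-0.1)/10>10R$.

\emph{Step 4: $y_{t_2}\ge2R$.} Consider a whole epoch $k$ within $[t_1,t_3)$ at whose steps $1\le y_t<2R$. We show that
\begin{equation}\label{eq:reaction}
\Big|\sum_{t\text{ in epoch }k}(v_A)_{i_t}b(u_t,y_t)\Big|\le\frac N2.
\end{equation}
If $N\gamma_k\ge1$, then \eqref{eq:cond} gives $|b|\le2\zeta^2/R\le2\delta\le1/2$, which suffices. Now let $N\gamma_k<1$. A step moves $u$ by at most $\gamma_k(\zeta+46)\le2\gamma_k\zeta$, and moves $y$ by at most $\gamma_k(2+2\zeta^2/R)\le3\gamma_k\zeta$. Also $|\partial_ub|\le2\zeta/R$ and $|\partial_yb|\le(\zeta/R)\sup|\psi''|$. During the epoch, $b(u_t,y_t)$ therefore differs from its initial value by at most
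\[
(4+3\sup|\psi''|)\frac{N\gamma_k\zeta^2}{R}\le(4+3\sup|\psi''|)\,\delta=\frac12.
\]
The coefficients $(v_A)_{i_t}$ lie in $[-1,1]$ and sum to zero over the epoch, so \eqref{eq:reaction} follows. Since $a=1$ on $[1,2R]$, equations \eqref{eq:y} and \eqref{eq:reaction} show that such an epoch increases $y$ by at least half of its duration.

Starting at $t_1$, the following stages now occur in succession.
\begin{enumerate}
\item The current epoch ends. This takes duration at most $R$.
\item An epoch with $\gamma_k\ge9\tau$ is completed. The epochs with smaller steps have total duration at most $9\tau NK_0=1$, so this stage takes at most $R+1$. At the step of that epoch with $P_t=A$, either $y_t\ge1$ already, or $y$ gains at least $9\tau^4\sech^21\ge\tau^4$ by Step 1. From then on, $y\ge\tau^4$.
\item The value $1$ is reached. While $y_t<1$ we have $y_{t+1}\ge(1+\gamma_k)y_t\ge e^{\gamma_k/2}y_t$, so this stage takes at most $8\ln(1/\tau)+1\le R$.
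\item The current epoch ends. This takes at most $R$.
\item The value $2R$ is reached. By the gain per epoch shown above, this takes at most $4R+R$.
\end{enumerate}
The total is at most $9R+1\le10R$. By Step 3, all stages finish before $t_2$. Hence $y_t\ge2R$ for $t_2\le t\le t_3$.

\emph{Step 5: the sweep across the valley.} For $t\in[t_2,t_3)$ we now have
\[
u_{t+1}=u_t-\gamma_k\Big[(v_A)_{i_t}\,\zeta\sech^2(u_t/\zeta)+\partial_uV_X(x_t,u_t)\Big].
\]
In the first half of an epoch, $(v_A)_{i_t}\ge1/3$. If $|u_t|\le3$, then $u$ decreases by at least $\gamma_k(0.33\zeta-46)\ge\gamma_k\zeta/4$. If $u_t<-3$, then $u$ increases by at most $46\gamma_k<1$. So after its first visit to $(-2,2)$ in this half, $u$ falls by at least $\gamma_k\zeta/4$ per step until $u\le-2$, and it does not return during the half. The second half is symmetric. This is property (iii) of Lemma~\ref{lem:valley}.

We apply that lemma to $[t_2,t_3)$ with $\ell=79R$. It gives at least $79R\zeta/1024\ge R\zeta/13$ whole epochs with $N\gamma_k<128/\zeta$, as claimed.

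\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In both parts, take $\Gamma=\bar\gamma L/L_0$ and $K_0=\lceil\Lambda^2\rceil$, and let
\[
R_*=\max\{N\Gamma,\ 1+8\ln(1/\tau),\ 4\cdot10^6/\delta\}=O(NL\bar\gamma+\lambda).
\]
We will choose $\zeta\le R\le\Lambda/M$ and prove that
\begin{equation}\label{eq:goal}
K_\eps\ge MR\zeta/13.
\end{equation}
Since $MR\zeta\le K_0$, we may assume that $K_\eps\le K_0$. By Lemma~\ref{lem:regular}, all passages are then completed within the first $K_\eps$ epochs.

\emph{Part (a).} Let
\[
R=\frac{\Lambda}{1200L_0M},\qquad\zeta=\min\Big\{\frac{\sigma}{L_0\eps},\ \sqrt{\delta R}\Big\},
\]
and use $S=2M$ segments with parameters $(\zeta,R)$. For large $C$, the hypotheses give $R\ge R_*$ and $\zeta\ge1000$, so \eqref{eq:params} holds. We have $3X=1200MR=\Lambda/L_0$, so Lemma~\ref{lem:regular} gives \eqref{eq:normalized}. The dimension is $2+N+24NM\le26NM$.

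Condition \eqref{eq:cond} holds for every step size, because $\zeta^2\le\delta R$. There are at most $M-1$ boundaries between phases, and each splits at most one passage. So at least $M$ passages lie within one phase. Applying Lemma~\ref{lem:segment} to each of them gives \eqref{eq:goal}. Finally, $MR=\Theta(\Lambda)$ and $\zeta=\Theta(\min\{\sigma,\sqrt{L\Delta/M}\}/\eps)$.

\emph{Part (b).} Let
\[
R=\frac{\Lambda}{3600L_0M},\qquad\zeta=\min\Big\{\frac{\sigma}{L_0\eps},\ \frac{\delta R}{256}\Big\}.
\]
For large $C$ we have $\zeta\ge1000$. Let $Q\ge0$ be the integer with $1000\le2^{-Q}\zeta<2000$. Then $Q+1\le\log_2\zeta\le2\lambda$, so the hypothesis gives $(Q+1)R_*\le R$. A \emph{ladder} consists of $Q+1$ consecutive segments with parameters
\[
\zeta^{(m)}=2^{m-Q}\zeta,\qquad R^{(m)}=R_*+2^{m-Q}R,\qquad m=0,\dots,Q.
\]
These satisfy \eqref{eq:params}, and $\sum_mR^{(m)}\le3R$. We use $2M$ ladders in succession. Then $3X\le3600MR=\Lambda/L_0$, so \eqref{eq:normalized} holds. The dimension is $O(NM\lambda)$.

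As in part (a), at least $M$ ladders are each crossed within a single phase. Fix one of them. We show by induction on $m$ that \eqref{eq:cond} holds in its segment $m$. For $m=0$, it holds because $(\zeta^{(0)})^2\le4\cdot10^6\le\delta R_*$. Suppose that it holds in segment $m-1$. By Lemma~\ref{lem:segment}, the passage of that segment contains a whole epoch with
\[
N\gamma_k<128/\zeta^{(m-1)}=256/\zeta^{(m)}.
\]
The run is monotone, so the same inequality holds for every later epoch of the phase. In particular, every epoch that meets the passage of segment $m$ satisfies
\[
(\zeta^{(m)})^2N\gamma_k<256\,\zeta^{(m)}\le\delta\,2^{m-Q}R\le\delta R^{(m)}.
\]
This completes the induction. Lemma~\ref{lem:segment}, applied to segment $Q$, shows that the ladder takes at least $R\zeta/13$ whole epochs. Summing over the $M$ ladders gives \eqref{eq:goal}. Since $MR=\Theta(\Lambda)$ and $\zeta=\Theta(\min\{\sigma,L\Delta/(M\eps)\}/\eps)$, the theorem follows.

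\end{document}
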